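# The Optimal Fraction of the MIMO Individual Channel Rate without Feedback or Outage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lomnitz and Feder showed that the empirical Gaussian mutual information $R_{\rm emp}$ is asymptotically achievable over a real MIMO channel with no model, either at a fixed rate with outage, or adaptively with feedback. We ask what fraction of it can be guaranteed with neither outage nor feedback. The input is Gaussian, common randomness is available, and with high probability the decoder must output a prefix of the message at rate at least $cR_{\rm emp}-\delta$, for a constant $\delta$. We determine the supremum $c_m$ of such fractions $c$, where $m$ is the smaller of the two antenna numbers. It equals $1,\ 1/2,\ 0.364\ldots$ for $m=1,2,3$, and $1/c_m=\ln m+\ln\ln m+1+o(1)$. The same constant is the optimal fraction of the open-loop mutual information, in the same sense, for a Gaussian MIMO channel whose matrix is unknown to the transmitter.

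## I. Introduction

In an *individual channel* [1], [2], the output is an arbitrary sequence, and a system is judged by the rate it delivers for the input and output that actually occurred. With $t$ transmit and $r$ receive antennas, $n$ channel uses produce an $n\times t$ input $\mathbf X$ and an $n\times r$ output $\mathbf Y$. For this case Lomnitz and Feder [1] introduced the rate function

$$R_{\rm emp}(\mathbf X,\mathbf Y)=\frac12\log\frac{|\mathbf X^T\mathbf X|\cdot|\mathbf Y^T\mathbf Y|}{\left|[\mathbf X\,\mathbf Y]^T[\mathbf X\,\mathbf Y]\right|}.\tag{1}$$

It is asymptotically achievable in two senses. Without feedback, a rate is chosen in advance, and outage occurs when $R_{\rm emp}$ falls below it [1]. With feedback, the rate follows $R_{\rm emp}$ and there is no outage [3].

There is a third possibility. The encoder sends a layered description of a long message without feedback, and the decoder outputs as many of the leading bits as it can. How much of $R_{\rm emp}$ can one such system guarantee, for all inputs and outputs?

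Our main result is that, if a constant additive loss is allowed and the error probability must be arbitrarily small, the supremum of the attainable fractions is

$$c_m=\frac{m\lambda}{(\lambda+m-1)^2},\qquad m=\min(t,r),\tag{2}$$

where $\lambda$ is the largest root of

$$(\lambda-1)(\lambda+m-1)=m\lambda\ln\lambda.\tag{3}$$

Thus at high rates feedback is worth no multiplicative factor when $m=1$, a factor of two when $m=2$, and about $\ln m$ in general.

Layering for an unknown channel goes back to Cover [4]. It was developed for MIMO channels as the broadcast approach [5], [6], and in general as variable-to-fixed coding [7], mainly with the expected rate as the criterion. Diggavi and Tse [8] showed that layering incurs a loss on parallel fading channels.

The closest bound we know is that of priority encoding transmission and multilevel diversity coding [9], [10]. Applied to receivers that see some of the $m$ antennas at a common precision, it limits the fraction to $1/(1+\frac12+\dots+\frac1m)$. Our result shows that this bound is not tight for any $m\ge2$.

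Li [11] studied sequential decoding of a common stream over erasure channels, and showed that superposition need not be optimal when there are several transmitters. Two devices used below appear in his work: a mixture of layering slopes, and the averaging of entropies over a logarithmic scale. The number $1/c_m$ is itself known from a problem in statistics [12], as explained in Section V. To our knowledge, the optimal fraction has not been determined before for $m\ge2$, even for Gaussian channels.

Section II explains where the constant comes from. Section III states the results and proves them using a lemma on submodular functions, which is proved in Section IV. Section V contains comments and open questions.

Boldface letters denote vectors and matrices, $|\cdot|$ is the determinant, and $\|\cdot\|$ is the Euclidean or operator norm. Rates, entropies and $\log$ are in base 2. We write $\mathcal N^n(0,\Lambda_x)$ for a matrix with $n$ independent $\mathcal N(0,\Lambda_x)$ rows, and always assume $n\ge t+r$.

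## II. Origin of the constant

Let $\mathbf P$ be the orthogonal projection on the column space of $\mathbf Y$. For $\mathbf X$ of full rank, Schur's determinant formula gives

$$R_{\rm emp}(\mathbf X,\mathbf Y)=\frac12\log\frac{|\mathbf X^T\mathbf X|}{|\mathbf X^T(\mathbf I-\mathbf P)\mathbf X|}\in[0,\infty].\tag{4}$$

This form also covers dependent columns in $\mathbf Y$, in agreement with [1]. It depends only on the two column spaces, and does not change if both are rotated together.

Informally, the receiver learns $m$ linear combinations of the antennas, the $k$-th to $\ell_k$ binary digits, with $\sum_k\ell_k=R_{\rm emp}$. Suppose that the first $J$ blocks of the message determine the input at time $i$ to $\omega_iJ$ digits. Block $J$ then contributes $\omega_i$ digits at time $i$, and combination $k$ sees them if $\omega_i\le\ell_k/J$. The slopes $\omega_i$ should make the number of visible digits large, however $R_{\rm emp}$ is divided among the $\ell_k$. A geometric progression turns out to be optimal. Its endpoints are

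$$a=\frac m{\lambda+m-1},\qquad b=\lambda a.$$

We need the following properties.

1. **Identities.** If $m\le2$ then $\lambda=a=b=1$. If $m\ge3$ then $a<1<b$. In all cases $b\ge(m-1)a$, and

$$b+(m-1)a=m,\qquad \ln\frac ba=\frac1a-\frac1b,\qquad c_m=\frac{ab}m.\tag{5}$$

*Proof:* The function $(s-1)(s+m-1)/s-m\ln s$ vanishes at $1$, tends to infinity, and has derivative $(s-1)(s-m+1)/s^2$. Hence $\lambda=1$ for $m\le2$, and $\lambda>m-1$ otherwise. The rest is substitution.

2. **Visibility.** Let $\omega_i=a\lambda^{(i-1)/n}$ and $\Omega=\sum_{i=1}^n\omega_i$. Then $\Omega/n\to ab$, and whenever $x_k\ge0$ and $\sum_{k=1}^mx_k\ge m$,

$$\sum_{k=1}^m\ \sum_{i\le n:\ \omega_i\le x_k}\omega_i\ \ge\ \Omega.\tag{6}$$

*Proof:* For $m\le2$ all the slopes equal $1$ and some $x_k\ge1$. For $m\ge3$ we have $\Omega=(b-a)/(\lambda^{1/n}-1)$, so $\Omega/n\to(b-a)/\ln\lambda=ab$. The $k$-th inner sum is at least $(\min(x_k,b)-a)^+/(\lambda^{1/n}-1)$. If some $x_k\ge b$, that term alone suffices. Otherwise the numerators add up to at least $m-ma=b-a$.

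3. **Growth.** As $m\to\infty$,

$$\frac1{c_m}=\ln\lambda+1+\frac{m-1}\lambda=\ln m+\ln\ln m+1+o(1).\tag{7}$$

*Proof:* By (5), $1/c_m=1/a+(m-1)/b=\ln\lambda+m/b$, which gives the first equality. Since $\lambda\ge m-1$, equation (3) gives $\lambda/m=\ln\lambda+O(1)$, and so $\lambda\sim m\ln m$.

For $m\ge2$, the first equality in (7) also gives $1/c_m\ge2+\ln(m-1)>\sum_{k\le m}1/k$. Some values follow.

| $m$ | 1 | 2 | 3 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|---|
| $c_m$ | 1 | 0.5 | 0.364 | 0.311 | 0.235 | 0.193 | 0.144 |
| bound from [9], [10] | 1 | 0.667 | 0.545 | 0.480 | 0.368 | 0.296 | 0.211 |

## III. The main result

The message is an infinite bit sequence $\mathbf w$, and $S$ is the common randomness. The encoder sends $\mathbf X(\mathbf w,S)$. From $(\mathbf Y,S)$ the decoder produces a finite or infinite bit string. The system *delivers rate $R$* if this string is a prefix of $\mathbf w$ of length at least $nR$.

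Fix a positive definite $\Lambda_x$. A system *attains* a function $R(\mathbf X,\mathbf Y)$ with error probability $P_e$ if, for every message:

- the input has distribution $\mathcal N^n(0,\Lambda_x)$;
- for every full-rank $\mathbf X$ and every $\mathbf Y$, conditioned on the input being $\mathbf X$, the system delivers $R(\mathbf X,\mathbf Y)$ with probability at least $1-P_e$.

This is adaptive achievability as defined in [3], with the feedback link removed.

**Theorem 1 (Individual channel).** *Let $m=\min(t,r)$.*

*(a) For every $0<c<c_m$ there is $\delta=\delta(c,t,r)$ such that, for every $P_e>0$ and all large enough $n$, some system attains $cR_{\rm emp}-\delta$ with error probability $P_e$.*

*(b) Fix $c>0$, $\delta$ and $P_e<1$. Suppose that for every finite $T$ some system, of any block length, attains $\min(cR_{\rm emp}-\delta,T)$ with error probability $P_e$. Then $(1-P_e)c\le c_m$.*

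The cutoff $T$ makes the converse apply also to systems designed for a bounded range of rates, with a block length that depends on the range.

The same loss occurs for the channel $\mathbf y=\mathbf H\mathbf x+\mathbf v$, with $\mathbf H$ fixed over the block and i.i.d. standard Gaussian noise. Write $I(\mathbf H)=\frac12\log|\mathbf I+\mathbf H^T\mathbf H|$.

**Theorem 2 (Gaussian channel).** *Let the message bits be i.i.d. uniform, and allow any input distribution with $E\,{\rm tr}(\mathbf X^T\mathbf X)\le nt$.*

*(a) For every $0<c<c_m$ there is $\delta$ such that, for every $P_e>0$ and all large enough $n$, one system delivers $cI(\mathbf H)-\delta$ with probability at least $1-P_e$ for every $\mathbf H$.*

*(b) Fix $c>0$, $\delta$ and $P_e<1$. Suppose that for every finite $T$ some system delivers $\min(cI(\mathbf H)-\delta,T)$ with probability at least $1-P_e$ for every diagonal $\mathbf H$. Then $(1-P_e)c\le c_m$, even if the decoder knows $\mathbf H$.*

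Both converses rest on the next lemma. A function is *submodular* if $F(\mathbf x\vee\mathbf x')+F(\mathbf x\wedge\mathbf x')\le F(\mathbf x)+F(\mathbf x')$, with coordinatewise maximum and minimum. For a $C^1$ function this means that $\partial_iF$ is nonincreasing in $x_j$ for $j\ne i$.

**Lemma 1.** *Let $F$ be a symmetric, submodular $C^1$ function on $(0,\infty)^m$ with $0\le F(\mathbf x)\le B\|\mathbf x\|_1$. Put $G(\mathbf x)=\mathbf x\cdot\nabla F(\mathbf x)-F(\mathbf x)$. If $G\ge0$ everywhere, and $G(\mathbf x)\ge1$ whenever $\|\mathbf x\|_1\ge m$, then $B\ge1/(ab)$.*

### A. Achievability

*The encoder.* Fix $0<\eta<\min(1,ab/2)$ and split the message into blocks of $\beta=\lceil n(ab-2\eta)\rceil$ bits. For large $n$ we have $\Omega-\beta\ge\eta n\ge1$.

Finite sequences of blocks are the nodes of a tree. Attach to each node of depth $j\ge1$ an independent $n\times t$ matrix of independent centered Gaussians, with variance $4^{-\omega_i(j-1)}-4^{-\omega_ij}$ in row $i$. The *center* of a node is the sum of the matrices on the path leading to it, including its own.

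Let $\mathbf Z_J$ be the center at depth $J$ on the path of the message, with $\mathbf Z_0=0$, and let $\mathbf Z=\lim_J\mathbf Z_J$, which exists almost surely. Then

$$\mathbf Z=\mathbf Z_J+{\rm diag}(2^{-\omega_iJ})\,\mathbf N_J,$$

where each of $\mathbf Z$ and $\mathbf N_J$ has distribution $\mathcal N^n(0,\mathbf I)$.

The common randomness consists of the tree, a uniform $n\times n$ orthogonal matrix $\mathbf O$, and $\boldsymbol\Xi\sim\mathcal N^n(0,\Lambda_x)$, all independent. The encoder sends

$$\mathbf X=\mathbf O\mathbf U(\boldsymbol\Xi^T\boldsymbol\Xi)^{1/2},\qquad \mathbf U=\mathbf Z(\mathbf Z^T\mathbf Z)^{-1/2}.\tag{8}$$

Given the tree, $\mathbf O\mathbf U$ is a uniform orthonormal frame independent of $\boldsymbol\Xi$. By the polar decomposition of a Gaussian matrix, $\mathbf X\sim\mathcal N^n(0,\Lambda_x)$, independently of the tree.

From now on, condition on $\mathbf X$ and fix $\mathbf Y$. The tree keeps its distribution, and $\mathbf O$ is uniform subject to $\mathbf O\mathbf U=\mathbf X(\mathbf X^T\mathbf X)^{-1/2}$. In particular, the matrices off the message path are independent of the pair consisting of $\mathbf O$ and the matrices on the path.

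*The decoder.* Let $\mathcal V$ be the column space of $\mathbf O^T\mathbf Y$. For each $J\ge1$ put $\epsilon_J=2^{-mJ}$ and choose two nets:

- a set of orthonormal $m$-tuples in $\mathbb R^t$ that approximates every such tuple, vector by vector, to within $\epsilon_J$;
- a $2\sqrt n\,\epsilon_J$-net of the ball of radius $2\sqrt n$ in $\mathcal V$.

By the volume argument, sizes $(3/\epsilon_J)^{tm}$ and $(3/\epsilon_J)^r$ suffice. A *hypothesis* consists of a tuple $(\mathbf e_k)$ from the first net, vectors $\mathbf y_1,\dots,\mathbf y_m$ from the second, and integers $\ell_k\ge0$ with $\sum_k\ell_k=mJ$. There are at most $2^{AJ}$ hypotheses, where $A=A(t,r)$.

A node of depth $J$ with center $\mathbf Z'$ *fits* if, for some hypothesis,

$$\sum_{k=1}^m\sum_{i=1}^n4^{\min(\ell_k,\omega_iJ)}(\mathbf Z'\mathbf e_k-\mathbf y_k)_i^2\le64nm.\tag{9}$$

Put $A'=32m\log e-\frac m2\log(1-4^{-a})$ and $h_J=\lceil\eta J+A'/\eta\rceil$. Each fitting node of depth $J>h_J$ proposes its first $J-h_J$ blocks. If the proposals are consistent, the decoder outputs their union. Otherwise it outputs the empty string.

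*The correct node fits.* Suppose that $J\ge1$ and $m(J+1)\le R_{\rm emp}(\mathbf X,\mathbf Y)$. With probability tending to one, uniformly in $J$, both $\|\mathbf Z\|$ and $\|\mathbf N_J\|$ are at most $2\sqrt n$. Assume that this holds.

Let $\mathbf P$ project on $\mathcal V$, and let $\sigma_1,\dots,\sigma_m\le1$ be the $m$ smallest singular values of $(\mathbf I-\mathbf P)\mathbf U$. The others equal $1$, because $\dim\mathcal V\le r$. Hence (4) gives $R_{\rm emp}=-\sum_k\log\sigma_k$, and we can choose integers $0\le\ell_k\le-\log\sigma_k$ with sum $mJ$.

The $m$ smallest singular values of $(\mathbf I-\mathbf P)\mathbf Z$ are at most $2\sqrt n\,\sigma_k$, respectively. Let $\mathbf e_k^0$ be the corresponding orthonormal right singular vectors. Take $\mathbf e_k$ and $\mathbf y_k$ from the nets, approximating $\mathbf e_k^0$ and $\mathbf P\mathbf Z\mathbf e_k^0$. Then

$$\|\mathbf Z\mathbf e_k-\mathbf y_k\|\le2\sqrt n(\sigma_k+2\epsilon_J)\le6\sqrt n\,2^{-\ell_k}.$$

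In the weighted norm of (9), this vector has length at most $6\sqrt n$, and $(\mathbf Z-\mathbf Z_J)\mathbf e_k$ has length at most $2\sqrt n$. So $\mathbf Z_J$ satisfies (9).

*Wrong proposals are unlikely.* Consider a node of depth $J$ whose common prefix with the message has exactly $j<J$ blocks. Condition on $\mathbf O$ and the message path, and fix a hypothesis. Since the $\mathbf e_k$ are orthonormal, the variables $(\mathbf Z'\mathbf e_k)_i$ are independent Gaussians, with variances

$$4^{-\omega_ij}-4^{-\omega_iJ}\ge(1-4^{-a})4^{-\omega_ij}.$$

A Gaussian $N$ with variance $\sigma^2$ and any mean satisfies $Ee^{-N^2/2}\le(1+\sigma^2)^{-1/2}$. By the Chernoff bound, (9) therefore has probability at most

$$2^{A'n}\,2^{-\sum_{k,i}(\min(\ell_k,\omega_iJ)-\omega_ij)^+}\le2^{A'n-(J-j)\Omega}.\tag{10}$$

For the last step, keep only the terms with $\omega_i\le\ell_k/J$, and apply (6) with $x_k=\ell_k/J$.

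There are at most $2^{\beta(J-j)}$ such nodes, and a wrong proposal requires $J-j>h_J$. The probability that some proposal is wrong is thus at most

$$\sum_{J\ge1}2^{AJ+A'n}\sum_{i>h_J}2^{-\eta ni}\le\sum_{J\ge1}2^{-(\eta^2n-A)J},$$

which tends to zero as $n\to\infty$.

*The rate.* For finite $R_{\rm emp}$ take $J=\lfloor R_{\rm emp}/m\rfloor-1$. With probability tending to one, uniformly in $\mathbf w,\mathbf X,\mathbf Y$, the system delivers

$$(ab-2\eta)\left((1-\eta)\frac{R_{\rm emp}}m-3-\frac{A'}\eta\right).$$

When this expression is nonpositive, the absence of wrong proposals is enough. When $R_{\rm emp}=\infty$, every $J$ is admissible with the same error bound, and letting $J\to\infty$ shows that the whole message is delivered. Choosing $\eta$ small proves Theorem 1(a).

For Theorem 2(a), use this system with $\Lambda_x=\mathbf I$. The error in the linear minimum mean square estimate of $\mathbf X$ from $\mathbf Y$ is $\mathbf N(\mathbf I+\mathbf H^T\mathbf H)^{-1/2}$, where $\mathbf N\sim\mathcal N^n(0,\mathbf I)$. The columns of the estimate lie in the column space of $\mathbf Y$, so (4) gives

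$$R_{\rm emp}\ge I(\mathbf H)+\tfrac12\log\left(|\mathbf X^T\mathbf X|/|\mathbf N^T\mathbf N|\right).$$

The last term tends to zero in probability, uniformly in $\mathbf H$. ∎

### B. The converse

In Theorem 1 we may whiten the input and assume $\Lambda_x=\mathbf I$. For both theorems, let the message bits be i.i.d. uniform and independent of $S$. Fix $\epsilon\in(P_e,1)$. The letter $C$ denotes constants that do not depend on $n$, $T$ or the system.

For $\boldsymbol\ell\in[0,\infty)^m$, let $\mathbf X^{\boldsymbol\ell}$ consist of the first $m$ columns of $\mathbf X$, with column $k$ rounded down to multiples of $2^{-\lfloor\ell_k\rfloor}$. Define

$$f(R,\boldsymbol\ell)=\frac1nH\left(\mathbf X^{\boldsymbol\ell}\,\middle|\,S,w_1,\dots,w_{\lfloor nR\rfloor}\right).$$

This function is nonincreasing in $R$. It is submodular in $\boldsymbol\ell$, because it is the conditional entropy of a set of digits, and $\vee,\wedge$ correspond to union and intersection of these sets. The power constraint bounds the entropy of the integer parts by $Cn$, so

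$$0\le f(R,\boldsymbol\ell)\le\|\boldsymbol\ell\|_1+C.\tag{11}$$

We claim that if $0\le R'\le R\le\min(c\|\boldsymbol\ell\|_1-C,T)$, then

$$f(R',\boldsymbol\ell)-f(R,\boldsymbol\ell)\ge(1-\epsilon)(R-R')-C.\tag{12}$$

The left side is $1/n$ times the information in $\mathbf X^{\boldsymbol\ell}$ about bits $\lfloor nR'\rfloor+1,\dots,\lfloor nR\rfloor$, given $S$ and the earlier bits. Since there is no feedback, the same $\mathbf X$ serves for all the channels considered next.

For Theorem 1, let $\mathbf Y$ be $\mathbf X^{\boldsymbol\ell}$ padded with zero columns. Hadamard's inequality in (4) gives

$$R_{\rm emp}\ge\|\boldsymbol\ell\|_1-m+\frac12\log\frac{|\mathbf X^T\mathbf X/n|}{\prod_{k>m}(\mathbf X^T\mathbf X/n)_{kk}}.$$

The last term is almost surely finite for each $n$, and tends to zero in probability. So it exceeds $-C$ with probability at least $1-(\epsilon-P_e)$, for all $n$. The first $\lfloor nR\rfloor$ bits are then recovered from $(\mathbf X^{\boldsymbol\ell},S)$ with error probability at most $\epsilon$, and Fano's inequality gives (12).

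For Theorem 2, take diagonal entries $H_{kk}=2^{\ell_k}$, so that $I(\mathbf H)\ge\|\boldsymbol\ell\|_1$. Fano's inequality gives the required bound for the information in $\mathbf Y$. After the contribution of $\mathbf X^{\boldsymbol\ell}$ is subtracted, each of the $nm$ informative entries of $\mathbf Y$ is unit noise plus a signal of magnitude at most $2$. Hence $\mathbf Y$ adds at most $\frac{nm}2\log5$ bits to the information in $\mathbf X^{\boldsymbol\ell}$, and (12) follows again.

We now average over scales. Fix $0<\kappa<cm$ and $\eta>0$. Let $\xi_1,\dots,\xi_m$ be i.i.d. with a smooth density supported in $[1,1+\eta]$, and let $\pi$ be an independent uniform permutation. For $\mathbf x\in(0,\infty)^m$ put $\tilde{\mathbf x}=(\xi_kx_{\pi(k)})_k$. For each $L\ge1$, take the system with $T=\kappa e^L$ and define

$$F_L(\mathbf x)=\frac1L\int_0^Le^{-s}\,Ef(\kappa e^s,e^s\tilde{\mathbf x})\,ds.$$

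Each $F_L$ is symmetric and submodular, and $0\le F_L\le(1+\eta)\|\mathbf x\|_1+C/L$ by (11). In logarithmic coordinates, $F_L$ is the convolution of a fixed smooth, compactly supported kernel with a function that is locally bounded uniformly in $L$. Its derivatives of each order are therefore locally bounded uniformly in $L$. By the Arzelà–Ascoli theorem, along some sequence $L\to\infty$ these functions converge to a symmetric, submodular $C^1$ function $F$ with $0\le F\le(1+\eta)\|\mathbf x\|_1$.

For fixed $\mathbf x$ and $\mu>1$, shifting $s$ by $\ln\mu$ and using (11) at the two ends gives

$$\frac{F_L(\mu\mathbf x)}\mu-F_L(\mathbf x)=\frac1L\int_0^Le^{-s}E\left[f\left(\frac{\kappa e^s}\mu,e^s\tilde{\mathbf x}\right)-f(\kappa e^s,e^s\tilde{\mathbf x})\right]ds+O(1/L).$$

The integrand is nonnegative. If $\|\mathbf x\|_1\ge m$, then (12) applies for all $s\le L$ above a fixed threshold, because $\kappa<cm$. For these $s$ the integrand is at least $(1-\epsilon)\kappa(1-1/\mu)-Ce^{-s}$.

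Let $L\to\infty$, divide by $\mu-1$, and let $\mu\downarrow1$. We find that $\mathbf x\cdot\nabla F-F$ is nonnegative everywhere, and at least $(1-\epsilon)\kappa$ when $\|\mathbf x\|_1\ge m$. Lemma 1, applied to $F/((1-\epsilon)\kappa)$, yields $(1-\epsilon)\kappa\le(1+\eta)ab$. Letting $\eta\downarrow0$, $\kappa\uparrow cm$ and $\epsilon\downarrow P_e$ proves both converses. ∎

## IV. Proof of Lemma 1

Put $\Phi=1+F$, so that

$$\mathbf x\cdot\nabla\Phi(\mathbf x)\ge\Phi(\mathbf x)\qquad\text{when }\|\mathbf x\|_1\ge m.\tag{13}$$

With $\mathbf 1$ the all-ones vector, define

$$d(v)=\frac{\Phi(v\mathbf 1)}m,\qquad g(v)=vd'(v)-d(v)=\frac{G(v\mathbf 1)-1}m,$$

$$\Psi(u,v)=\Phi(u,v,\dots,v)-(m-1)d(v).$$

By symmetry, $d'(v)=\partial_i\Phi(v\mathbf 1)$. For $u\ge v$ and $i\ge2$, submodularity gives $\partial_i\Phi(u,v,\dots,v)\le d'(v)$. Together with (13), this shows that whenever $u\ge v$ and $u+(m-1)v\ge m$,

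$$\frac\partial{\partial v}\frac\Psi u\le0,\qquad \frac\partial{\partial u}\frac\Psi u\ge-\frac{(m-1)g(v)}{u^2}.\tag{14}$$

The main work is to prove

$$\frac{\Psi(b,a)}b\ge\frac{d(a)}a.\tag{15}$$

We first show that (15) implies the lemma. We then prove (15) by comparing $\Phi$ with a sum of functions of one variable.

### A. Reduction to (15)

Follow the curve $v=ab/u$ for $u\ge b$. Since $b\ge(m-1)a$, the sum $u+(m-1)v$ is nondecreasing along it, starting from $m$. Integrating (14) along the curve and using (15),

$$\frac{m\Psi(u,v)}u\ge\frac1a+\frac{F(a\mathbf 1)}a+\frac{m-1}{ab}\int_v^a\bigl(1-G(s\mathbf 1)\bigr)\,ds.$$

The derivative of $F(s\mathbf 1)/s$ is $G(s\mathbf 1)/s^2$, and $F\ge0$. Hence $F(a\mathbf 1)/a\ge\int_v^aG(s\mathbf 1)s^{-2}ds$. Also $G\ge0$, and $s^{-2}\ge(m-1)/(ab)$ for $s\le a$. Therefore

$$\frac{m\Psi(u,v)}u\ge\frac1a+\frac{(m-1)(a-v)}{ab}.$$

On the other hand, $\Psi(u,v)\le1+B(u+(m-1)v)$. Letting $u\to\infty$ gives $mB\ge1/a+(m-1)/b=m/(ab)$, as required.

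For $m\le2$ we have $a=b$, and (15) is an equality. From now on $m\ge3$, so $a<1$.

### B. A comparison function

Let $M(u,v)=\int_v^u(s-1)s^{-2}ds$. By (5), $M(b,a)=0$. Differentiation in $u$ verifies that, for $u\ge v$,

$$\frac{(1-v)^2}{v^2}+2M(u,v)-\frac{(u-1)^2}{u^2}=2\int_v^u\frac{(s-1)^2}{s^3}\,ds\ge0.\tag{16}$$

Define

$$K=\max_{a\le v\le1}\left[2\int_v^1g(s)\,ds-(1-v)g(v)\right],$$

and let $v^*$ be a maximizer. For $a\le v<1$ put

$$\theta(v)=\frac{K-2\int_v^1g(s)\,ds}{(1-v)^2},\qquad\phi(v)=g(v)+(1-v)\theta(v).$$

By the choice of $K$, we have $\phi\ge0$, and $\phi(v^*)=0$ if $v^*<1$. Also $\theta'=2\phi/(1-v)^2$. The comparison function is

$$\chi(u,v)=\frac{d(v)}v+\theta(v)M(u,v).$$

Using $(d/v)'=g/v^2$ and (16), we obtain for $u\ge v$

$$\frac{\partial\chi}{\partial v}=\phi(v)\left[\frac1{v^2}+\frac{2M(u,v)}{(1-v)^2}\right]\ge\frac{\phi(v)(u-1)^2}{(1-v)^2u^2}\ge0.\tag{17}$$

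Now follow the line $u=m-(m-1)v$, on which $u-1=(m-1)(1-v)$. By (17) and (14), the total derivatives along this line satisfy

$$\frac{d\chi}{dv}\ge\frac{(m-1)^2}{u^2}\bigl[\phi(v)-(1-v)\theta(v)\bigr]=\frac{(m-1)^2g(v)}{u^2}\ge\frac d{dv}\frac\Psi u.$$

So $\Delta(v)=\Psi(u,v)/u-\chi(u,v)$, evaluated on the line, is nonincreasing on $[a,1)$. Since $M(b,a)=0$, inequality (15) says exactly that $\Delta(a)\ge0$.

If $v^*=1$, then $K=0$. As $v\uparrow1$ we then have $\theta=O(1/(1-v))$ and $M=O((1-v)^2)$ on the line. Thus $\Delta(v)\to0$, and (15) follows. It remains to show that $\Delta(v^*)\ge0$ when $v^*<1$.

### C. Induction on the number of large coordinates

Fix $v=v^*<1$, and put $\psi(s)=s\chi(s,v)$. Then $\psi(v)=d(v)$ and

$$s\psi'(s)-\psi(s)=\theta(v)(s-1).$$

Since $\phi(v)=0$, it follows that $\psi'(v)=d'(v)$. The function

$$\tilde\Phi(\mathbf x)=\Phi(\mathbf x)-\sum_{i=1}^m\psi(x_i)$$

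is symmetric and submodular, and has three further properties.

1. If $\|\mathbf x\|_1=m$, then $\mathbf x\cdot\nabla\tilde\Phi\ge\tilde\Phi$. This follows from (13), because $\sum_i(x_i-1)=0$.
2. Both $\tilde\Phi$ and its gradient vanish at $v\mathbf 1$. By submodularity, $\partial_i\tilde\Phi(\mathbf x)\le0$ whenever $\mathbf x\ge v\mathbf 1$ and $x_i=v$.
3. For $v\le u\le1$ we have $\tilde\Phi(u\mathbf 1)\ge0$. Indeed, for $u<1$ it equals $mu[\chi(u,u)-\chi(u,v)]$, which is nonnegative by (17). The case $u=1$ follows by continuity.

Write $u^{[k]}$ for $k$ coordinates equal to $u$, and define

$$D_k(u)=\frac1k\tilde\Phi(u^{[k]},v^{[m-k]}),\qquad u_k=v+\frac{m(1-v)}k.$$

We prove by downward induction on $k$ that

$$D_k(u)\ge0\qquad\text{for }v\le u\le u_k.\tag{18}$$

The case $k=m$ is property 3. The case $k=1$ finishes the proof, because $D_1(u_1)=u_1\Delta(v^*)$.

Assume (18) for $k+1$, and put $z=u_{k+1}$. By symmetry and submodularity, $\tilde\Phi(u^{[j]},v^{[m-j]})$ is concave in $j$, and it vanishes at $j=0$. Hence $D_k\ge D_{k+1}$, which proves (18) on $[v,z]$.

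For $z\le u\le u_k$, let

$$y=z-k(u-z),\qquad\mathbf x(u)=(u^{[k]},y,v^{[m-k-1]}).$$

Then $\|\mathbf x(u)\|_1=m$, and $y$ decreases from $z$ to $v$. Put $p(u)=\partial_1\tilde\Phi(\mathbf x(u))$ and $q(u)=\partial_{k+1}\tilde\Phi(\mathbf x(u))$, and define

$$P(u)=D_{k+1}(z)+\int_z^up(s)\,ds,\qquad Q(u)=D_{k+1}(z)-k\int_z^uq(s)\,ds.$$

Comparing values at $z$ and derivatives shows that $\tilde\Phi(\mathbf x(u))=kP+Q$.

Submodularity gives $D_k'(u)\ge p(u)$ and $D_{k+1}'(y)\ge q(u)$. Integrating from $u=z$, where $D_k(z)\ge D_{k+1}(z)$, we get

$$D_k(u)\ge P(u),\qquad Q(u)\ge D_{k+1}(y)\ge0.\tag{19}$$

Properties 1 and 2, applied at $\mathbf x(u)$, give $kup+yq\ge kP+Q$. With primes denoting derivatives in $u$, this reads

$$\left(\frac Pu\right)'\ge\rho\left(\frac Qy\right)',\qquad\rho=\frac{y^2}{k^2u^2}.$$

Since $\rho$ is decreasing and $Q\ge0$,

$$\left(\frac Pu-\rho\frac Qy\right)'\ge-\rho'\,\frac Qy\ge0.$$

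At $u=z$, the expression being differentiated equals $(1-k^{-2})D_{k+1}(z)/z\ge0$. Therefore $P/u\ge\rho Q/y\ge0$ on $[z,u_k]$, and (19) gives $D_k(u)\ge0$. This completes the induction and proves the lemma. ∎

## V. Comments and extensions

**Varying the layering in time:** With a single slope $\omega$, the receiver with equal $\ell_k$ forces $\omega\le1$. The receiver with one nonzero $\ell_k$ then sees only $n\omega$ digits of each block, so the scheme gives the fraction $1/m$. This is optimal for $m\le2$. For $m=8$, the geometric slopes raise it from $0.125$ to $0.235$.

**The cost of having no model:** The two theorems have the same constant. Assuming Gaussian noise, restricting $\mathbf H$ to be diagonal, revealing it to the receiver, and dropping the Gaussian input constraint do not improve the fraction, even when done together.

**Relation to merging p-values:** Vovk and Wang [12] found the smallest factor by which the harmonic mean of $m\ge3$ arbitrarily dependent p-values must be multiplied to remain a p-value. Substituting $\lambda-1$ for their parameter shows that this factor is $1/c_m$. The clipped linear function behind (6) is the test function in the dual bound of Embrechts and Puccetti [13], and sharpness in that problem rests on the mixability theorem of Wang and Wang [14]. That problem corresponds to functions $F$ in Lemma 1 that are sums of functions of one coordinate. A general code may make the antennas dependent, which is why the lemma is needed for all submodular $F$. Our proofs do not rely on these results.

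**The additive loss:** The theorems concern the fraction at high rates. We have not optimized $\delta$, and in our construction it grows as $c\uparrow c_m$. We leave open the best $\delta$, and whether $c_m$ itself can be attained with a finite $\delta$.

**Decoding other sets of bits:** The converse uses the requirement, taken from [3], that the decoded bits form a prefix. It does not cover a decoder that may output any subset of the message bits and erase the others. The optimal fraction in that model is another open question.

## References

[1] Y. Lomnitz and M. Feder, "An achievable rate for the MIMO individual channel," arXiv preprint, April 2010.

[2] Y. Lomnitz and M. Feder, "Communication over individual channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] Y. Lomnitz and M. Feder, "Communication over individual channels – a general framework," arXiv:1203.1406.

[4] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

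[5] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] A. Tajer, A. Steiner and S. Shamai, "The broadcast approach in communication networks," arXiv:2101.07173.

[7] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] S. N. Diggavi and D. N. C. Tse, "On opportunistic codes and broadcast codes with degraded message sets," *IEEE Information Theory Workshop*, 2006.

[9] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[10] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] C. T. Li, "On multi-rate sequential data transmission," arXiv:1210.3427.

[12] V. Vovk and R. Wang, "Combining p-values via averaging," *Biometrika*, vol. 107, 2020. See Proposition 11 in the April 2018 version of arXiv:1212.4966.

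[13] P. Embrechts and G. Puccetti, "Bounds for functions of dependent risks," *Finance and Stochastics*, vol. 10, 2006.

[14] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.
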